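# NONMEASURABLE TESTS OF ABSOLUTE CONTINUITY: AN INDEPENDENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalley and Nobel proved that no Borel decision rule is almost surely consistent for testing absolute continuity against singularity. We show that if rules may be arbitrary functions of the sample, this assertion is independent of ZFC. Martin's axiom yields a consistent rule, which cannot be Lebesgue measurable. In a model obtained by forcing with trees of condensates there is no consistent rule, even against nonatomic alternatives of Hausdorff dimension 0. In a third model a consistent rule exists, although nonmeasurable rules do no better there than Borel rules for analytic hypotheses about positive $L^p$ densities, $p>1$.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ is an i.i.d. sample from a distribution $\mu$ on $\mathbb R$ that belongs to one of two disjoint sets $\mathcal A$ and $\mathcal B$. By a *decision rule* we mean any sequence of functions

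$$\phi_n:\mathbb R^n\to\{0,1\}, \tag{1.1}$$

measurable or not. The rule is *consistent* if for each $\mu\in\mathcal A\cup\mathcal B$ there is a Borel set of $\mu^\infty$-measure one at every point of which

$$\lim_{n\to\infty}\phi_n(x_1,\dots,x_n)=\mathbf 1\{\mu\in\mathcal B\}. \tag{1.2}$$

Lalley and Nobel [15] showed that no *Borel* rule is consistent when $\mathcal A$ consists of the absolutely continuous distributions and $\mathcal B$ of the singular ones, or only of those of Hausdorff dimension 0. Their proof averages error probabilities over a random singular distribution, and so uses measurability. Requirement (1.2) makes sense without it. Do their two theorems hold for all rules? Provided that the axioms ZFC of set theory are consistent, they do not settle the matter.

**Theorem 1.** *Martin's axiom, and hence the continuum hypothesis, implies that there is a consistent decision rule for testing absolute continuity against singularity.*

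**Theorem 2.** *It is consistent with ZFC that there is no consistent decision rule for testing absolute continuity against the alternative that $\mu$ is nonatomic and has compact support of Hausdorff dimension 0.*

The rules of Theorem 1 are of no practical use, since they cannot be Lebesgue measurable (Corollary 3.4). Under the continuum hypothesis such rules exist for any two disjoint sets of nonatomic distributions (Proposition 2.2). One might therefore expect Theorem 1 to have little to do with singularity. However, singularity can remain detectable when nonmeasurable rules have lost their advantage for a large class of problems about densities.

**Theorem 3.** *It is consistent with ZFC that both of the following hold.*

(a) *There is a consistent decision rule for testing absolute continuity against singularity.*

(b) *Let $\mathcal A$ and $\mathcal B$ be disjoint and analytic in the weak topology, and let each of their members have an everywhere positive density in $\bigcup_{p>1}L^p$. If some rule is consistent for $\mathcal A$ against $\mathcal B$, then some Borel rule is. In particular, no rule consistently tests whether the mean of a normal distribution with unit variance is rational.*

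The estimation of dimension is undecidable as well.

**Corollary 1.1.** *It is independent of ZFC whether there are functions $\theta_n:\mathbb R^n\to\mathbb R$, not necessarily measurable, such that for every nonatomic $\mu$,*

$$\lim_{n\to\infty}\theta_n(X_1,\dots,X_n)=\dim_H(\mu)\qquad a.s. \tag{1.3}$$

*Proof.* Under the continuum hypothesis, take the Hausdorff dimension of the estimate in Proposition 2.2. In the model of Theorem 2 there are no such functions, because $\mathbf 1\{\theta_n<1/2\}$ would be a consistent rule. □

## 2. Construction of Decision Rules

The rules in this section use the first observation to select a Borel procedure, which is then applied to the whole sample. Only the selection is nonmeasurable.

**Note:** The Borel procedure is that of Cover [4] and Dembo and Peres [5]; see [3] for the present state of the measurable theory. The use of a well-ordering in Proposition 2.2 is Sierpiński's device, familiar from Freiling's dart argument [6]. The closest independence result known to us is that of Ben-David et al. [2]. It concerns learning from finitely supported distributions, also requires nonmeasurable rules [17], and turns on the size of the continuum. For the present problem both answers occur with $2^{\aleph_0}=\aleph_2$.

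2.1. **Choosing from a List.** Let $d$ be the Lévy metric and $\hat\mu_n$ the empirical distribution. Let $T_\mu$ be the Borel set of sequences for which $d(\hat\mu_n,\mu)\le n^{-1/3}$ for all large $n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mu^\infty(T_\mu)=1$. Given weakly closed sets $\mathcal C_1,\mathcal C_2,\dots$ of distributions, define the Borel statistic

$$j_n=\min\{j: d(\hat\mu_n,\mathcal C_j)\le n^{-1/3}\}, \tag{2.1}$$

with $j_n=1$ if there is no such $j$.

**Lemma 2.1.** *If $\mathcal C_j$ is the first set in the list that contains $\mu$, then at every point of $T_\mu$ we have $j_n=j$ for all large $n$.*

*Proof.* The index $j$ eventually qualifies in (2.1). The finitely many earlier sets are at positive distance from $\mu$, so they eventually do not. □

The set $T_\mu$ does not depend on the list. The list may therefore depend on $X_1$ in any way whatever.

**Proposition 2.2.** *Under the continuum hypothesis there are estimates $\tilde\mu_n(X_1,\dots,X_n)$ such that, for every nonatomic $\mu$, almost surely $\tilde\mu_n=\mu$ for all large $n$.*

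*Proof.* Enumerate the reals as $y_\xi$ and the nonatomic distributions as $\mu_\xi$, where $\xi<\omega_1$. If $X_1=y_\xi$, apply (2.1) to a fixed listing of the countably many singletons $\{\mu_\eta\}$, $\eta\le\xi$. For $\mu=\mu_\eta$ this succeeds on $T_\mu$ unless $X_1$ lies in the countable set $\{y_\xi:\xi<\eta\}$. □

2.2. **Rates of Condensation.** For each $k\ge1$, let $E_{k,1},E_{k,2},\dots$ list the finite unions of compact rational intervals that have Lebesgue measure at most $1/k$. A finite singular measure $\sigma$ has a *rate* $i_\sigma\in\mathbb N^{\mathbb N}$, given by

$$i_\sigma(k)=\min\{i:\sigma(\mathbb R\setminus E_{k,i})\le 1/k\}.$$

Write $h\le^*h'$ if $h(k)\le h'(k)$ for all large $k$. For $h\in\mathbb N^{\mathbb N}$ put

$$\mathcal S_m(h)=\Big\{\mu:\max_{i\le h(k)}\mu(E_{k,i})\ge 1/m\ \text{ for all }k\ge m\Big\},\qquad \mathcal S(h)=\bigcup_m\mathcal S_m(h). \tag{2.2}$$

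Each $\mathcal S_m(h)$ is weakly closed and contains no absolutely continuous distribution. If $h\le^*h'$, then $\mathcal S(h)\subset\mathcal S(h')$.

**Lemma 2.3.** *If $i_\sigma\le^*h$ and $\mu$ is not orthogonal to $\sigma$, then $\mu\in\mathcal S(h)$. In particular, every singular $\mu$ belongs to $\mathcal S(i_\mu)$.*

*Proof.* If $\mu\wedge\sigma$ has mass $\delta>0$, then $\mu(E_{k,i_\sigma(k)})\ge\delta-1/k$. □

**Proposition 2.4.** *Suppose that functions $h_x\in\mathbb N^{\mathbb N}$, $x\in\mathbb R$, can be chosen so that for every singular $\mu$ the set $\{x:\mu\notin\mathcal S(h_x)\}$ is $\mu$-null. Then there is a consistent rule for testing absolute continuity against singularity.*

*Proof.* Let $\mathcal U_m$ be the set of distributions that give mass at most $1/2$ to every open set of Lebesgue measure less than $1/m$. These sets are weakly closed, cover the absolutely continuous distributions, and contain no singular one. Apply (2.1) to the list

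$$\mathcal U_1,\ \mathcal S_1(h_{X_1}),\ \mathcal U_2,\ \mathcal S_2(h_{X_1}),\ \dots,$$

and let $\phi_n=1$ when $j_n$ is even. By Lemma 2.1, if $\mu$ is absolutely continuous then $\phi_n\to0$ everywhere on $T_\mu$. If $\mu$ is singular, then $\phi_n\to1$ on $T_\mu$ unless $X_1$ lies in a $\mu$-null set. □

We use two standard consequences of Martin's axiom [1]. Any family of fewer than $\mathfrak c=2^{\aleph_0}$ functions has a $\le^*$-upper bound. Also, for a Borel probability measure on a Polish space, a union of fewer than $\mathfrak c$ null sets is null.

*Proof of Theorem 1.* Choose $g$ so that the sets $E_{k,i}$, $i\le g(k)$, cover $[-k,k]$. Every distribution with an atom then lies in $\mathcal S(g)$. Enumerate $\mathbb R$ as $y_\xi$ and $\mathbb N^{\mathbb N}$ as $f_\xi$, where $\xi<\mathfrak c$. Let $h_{y_\xi}$ be a $\le^*$-upper bound for $g$ and all $f_\eta$ with $\eta\le\xi$. The exceptional set in Proposition 2.4 is empty if $\mu$ has an atom. If $\mu$ is singular and nonatomic, the set has fewer than $\mathfrak c$ points by Lemma 2.3, and so is $\mu$-null. □

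2.3. **Adding Random Reals.** Let $\operatorname{non}(\mathcal N)$ be the least size of a set of reals that is not Lebesgue null. Let $\mathfrak d$ be the least size of a $\le^*$-cofinal subset of $\mathbb N^{\mathbb N}$. Equivalently, $\mathfrak d$ is the least number of compact sets that cover $\mathbb N^{\mathbb N}$.

**Proposition 2.5.** *Let $V$ satisfy Martin's axiom and $\mathfrak c=\aleph_2$, and let $w$ be generic for the measure algebra of $[0,1]^{\omega_1}$. In $V[w]$ the hypothesis of Proposition 2.4 holds, and $\operatorname{non}(\mathcal N)<\mathfrak d$.*

*Proof.* The following facts are standard [1]. Cardinals are preserved, and $w$ avoids every null Baire set coded in $V$. Every real of $V[w]$ is the value at $w$ of a Borel function of countably many coordinates, coded in $V$. Every element of $\mathbb N^{\mathbb N}$ is bounded by one from $V$. The coordinates of $w$ form a non-null set, so that $\operatorname{non}(\mathcal N)=\aleph_1$.

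Work first in $V$. List as $F_\xi$, $\xi<\omega_2$, the real Borel functions of countably many coordinates of $y\in[0,1]^{\omega_1}$. For $\alpha<\omega_1$, let $\rho_{\xi,\alpha}(y|\alpha)$ be the conditional law of $F_\xi(y)$ given the first $\alpha$ coordinates. The rate of its singular part is a Borel function of $y|\alpha$. For fixed $\xi$ only countably many distinct functions of $y$ arise in this way. By the Borel–Cantelli lemma, a single $h_\xi$ is almost everywhere a $\le^*$-bound for all of them.

By Martin's axiom we may take the $h_\xi$ to be $\le^*$-increasing and cofinal. They remain cofinal in $V[w]$, so $\mathfrak d=\aleph_2$ there.

In $V[w]$, assign to each real $x$ the function $h_\xi$, where $\xi$ is least with $x=F_\xi(w)$. Let $\mu$ be singular, and let $\gamma<\omega_2$ be least with $\mu\in\mathcal S(h_\gamma)$. It suffices to show that

$$\{F_\xi(w):\xi<\gamma\}\ \text{ is $\mu$-null}. \tag{2.3}$$

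Write $\mu=\kappa(w|\alpha)$, where $\alpha<\omega_1$ and $\kappa$ is a Borel probability kernel coded in $V$. For $\xi<\gamma$, Lemma 2.3 shows that $\mu$ is orthogonal to the singular part of $\rho_{\xi,\alpha}(w|\alpha)$. Being singular, it is also orthogonal to the absolutely continuous part. Thus

$$\kappa(w|\alpha)\perp\rho_{\xi,\alpha}(w|\alpha)\qquad(\xi<\gamma). \tag{2.4}$$

Return to $V$. Let $I_n(x)$ be the dyadic interval of generation $n$ containing $x$. Let $N_\xi$ be the Borel set of $(u,x)\in[0,1]^\alpha\times\mathbb R$ for which

$$\frac{\rho_{\xi,\alpha}(u)(I_n(x))}{(\rho_{\xi,\alpha}(u)+\kappa(u))(I_n(x))}\longrightarrow1,$$

where $0/0=0$. By martingale convergence the section $N_\xi^u$ is $\kappa(u)$-null, and it carries $\rho_{\xi,\alpha}(u)$ whenever the two measures are orthogonal. By Martin's axiom, $\bigcup_{\xi<\gamma}N_\xi$ lies in a Borel set $N$ that is null for $du\,\kappa(u)(dx)$. Genericity of $w$ gives $\mu(N^{w|\alpha})=0$.

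For each $\xi<\gamma$, Fubini's theorem shows that the set of $y$ with $\kappa(y|\alpha)\perp\rho_{\xi,\alpha}(y|\alpha)$ and $F_\xi(y)\notin N^{y|\alpha}$ is null. Since $w$ avoids this set, (2.4) gives $F_\xi(w)\in N^{w|\alpha}$. This proves (2.3). □

## 3. Construction of Generic Singular Measures

To prove Theorem 2 we need a singular distribution under which the acceptance regions of a given rule have large outer measure. Averaging over a random distribution is not available, because Fubini's theorem can fail for nonmeasurable sets. We shall use a *generic* end of a tree of condensates in place of a random one.

**Note:** Combings, condensates and the birthday estimate in Lemma 3.2 are from [15]. Our forcing is of Laver type. That Laver forcing and its iterations preserve Lebesgue outer measure is proved in Judah and Shelah [12]. See [11] for Laver forcing relative to an ideal, and [14] for iterations of definable forcings. Section 3.5 adapts these ideas. The additional fact needed here is Proposition 3.6, in which the measure itself varies along the tree and becomes singular in the limit.

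3.1. **A Tree of Condensates.** Let $F$ be a union of $N$ nonoverlapping closed intervals of equal length. To form an *$(m,m')$-combing* of $F$, cut each interval into $m$ equal cells, cut each cell into $m'$ equal closed pieces, and keep one piece from each cell. The uniform distributions on combings of $F$ are the *condensates* of the uniform distribution on $F$.

We define a countable rooted tree $\mathcal T$. Each vertex $s$ is labelled by such a union $F_s$ of $N_s$ intervals, and $\mu_s$ is the uniform distribution on $F_s$. The root is labelled by $[0,1]$. A vertex $s$ at depth $j$ has, for *every* $m\ge2$, a finite block $\Lambda_m(s)$ of offspring, one for each $(m,m')$-combing of $F_s$, where

$$m'=(mN_s)^{j+1}. \tag{3.1}$$

An *end* is an infinite descending path. Note that $\mu_r\le m'\mu_s$ for $r\in\Lambda_m(s)$.

**Lemma 3.1.** *Along every end $\gamma$, the distributions $\mu_s$ converge weakly to a nonatomic distribution $\mu_\gamma$ whose support is compact and has Hausdorff dimension 0.*

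*Proof.* Every descendant of $s$ gives mass $1/N_s$ to each interval of $F_s$. Its distribution function is therefore within $1/N_s\le2^{-j}$ of that of $\mu_s$, where $j$ is the depth of $s$. So the distribution functions converge uniformly to a continuous limit. For $s$ on $\gamma$, the support of the limit lies in $F_s$, which consists of $N_s$ intervals of length at most $N_s^{-j}$. For every $a>0$ we have $N_s^{1-aj}\to0$. □

3.2. **Negligible Sets of Offspring.** Fix $s$, and let $\pi_m$ be the uniform distribution on $\Lambda_m(s)$. Call a set $X$ of offspring of $s$ *negligible* if $\pi_m(X)=O(m^{-a})$ for every $a$, and *substantial* otherwise. Finite unions of negligible sets are negligible, and the set of all offspring is substantial. Fix $k\ge1$ and write $\nu_r=\mu_r^k$ for the product measure.

**Lemma 3.2.** *For every Borel set $B\subset\mathbb R^k$ and $\varepsilon>0$, the offspring $r$ of $s$ with $|\nu_r(B)-\nu_s(B)|>\varepsilon$ form a negligible set.*

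*Proof.* Under $\pi_m$, the vertex $r$ is determined by independent choices in $n=mN_s$ cells. On a product of $k$ distinct cells the average of $\nu_r$ equals $\nu_s$. Hence the mean of $\nu_r(B)$ is within $\binom k2/n$ of $\nu_s(B)$. Changing one choice changes $\nu_r(B)$ by at most $k/n$. By the bounded differences inequality [16], a deviation of $\varepsilon/2$ from the mean has probability at most $2\exp(-\varepsilon^2n/2k^2)$. □

**Lemma 3.3.** *Let $X$ be a set of offspring of $s$, let $A_r$, $r\in X$, be Borel sets, and put*

$$L=\{z:\ \{r\in X:z\notin A_r\}\text{ is negligible}\}. \tag{3.2}$$

*Then $L$ is Borel. For each $\varepsilon>0$, all $r\in X$ outside a negligible set satisfy*

$$\nu_r(A_r\cap L)\ge\nu_s(L)-\varepsilon. \tag{3.3}$$

*The same holds if $\nu_s$ and all the $\nu_r$ are replaced by one fixed Borel probability measure on a Polish space.*

*Proof.* Let $f_m(z)=\pi_m\{r\in X:z\notin A_r\}$. Then $L$ is the Borel set on which $\sup_m m^af_m<\infty$ for every integer $a$. Choose constants $c_a$ so large that the set

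$$L'=\{z: f_m(z)\le c_am^{-a}\text{ for all }m,a\}\subset L$$

has $\nu_s(L')\ge\nu_s(L)-\varepsilon/3$. Since $\nu_r\le(m')^k\nu_s$ on the $m$th block,

$$\sum_{r\in X}\pi_m(r)\,\nu_r(L'\setminus A_r)\le(m')^k\int_{L'}f_m\,d\nu_s\le(m')^kc_am^{-a}.$$

By (3.1), $m'$ is polynomial in $m$. Markov's inequality therefore gives $\nu_r(L'\setminus A_r)\le\varepsilon/3$ outside a negligible set. By Lemma 3.2, also $\nu_r(L')\ge\nu_s(L')-\varepsilon/3$ outside a negligible set. This proves (3.3). For a fixed measure, omit the factor $(m')^k$ and the appeal to Lemma 3.2. □

Lemma 3.2 already excludes Lebesgue measurable rules in ZFC, and more generally rules whose errors tend to zero in outer probability.

**Corollary 3.4.** *Suppose that for every $s$ the inner $\mu_s^n$-measure of $\{\phi_n=0\}$ tends to one. Then $\liminf\phi_n=0$ almost surely under some $\mu_\gamma$.*

*Proof.* Start at the root. At the vertex $s_j$, choose $n_j>n_{j-1}$ and a compact set $L_j\subset\{\phi_{n_j}=0\}$ with $\mu_{s_j}^{n_j}(L_j)>1-2^{-j}$. By Lemma 3.2, some offspring $s_{j+1}$ retains all the strict inequalities obtained so far. The portmanteau theorem gives $\mu_\gamma^{n_j}(L_j)\ge1-2^{-j}$ for every $j$, and the Borel–Cantelli lemma applies. □

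3.3. **Subtrees as Forcing Conditions.** A *condition* is a subtree $p$ of $\mathcal T$, consisting of a vertex called its *stem* and some of its descendants, in which every vertex has a substantial set of offspring. Let $\mathbb P$ be the set of conditions, ordered by inclusion. For $r\in p$, let $p_r$ consist of $r$ and its descendants in $p$. Write $q\le_0p$ if $q\subset p$ and the stems agree.

If we delete a negligible set of offspring at each vertex of $p$, together with their descendants, we obtain a condition $q\le_0p$. We call this *pruning*.

A generic filter $G$ determines an end $\Gamma$ passing through the stems of its members. If $p\in G$ and $r\in p$ lies on $\Gamma$, then $p_r\in G$. Say that $p$ *captures* a dense open set $D\subset\mathbb P$ if every end of $p$ passes through some $r$ with $p_r\in D$. Well-foundedness is absolute, so $\Gamma$ then passes through such a vertex whenever $p\in G$.

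**Lemma 3.5.** *Let $p$ be a condition.*

(a) *Every sentence of the forcing language is decided by some $q\le_0p$.*

(b) *Given dense open sets $D_0,D_1,\dots$, some $q\le_0p$ captures them all.*

*Proof.* Let $R$ be the set of $r\in p$ such that some $q\le_0p_r$ decides the sentence. If a substantial set of offspring of $r$ lies in $R$, then a substantial set makes the same decision, and joining the corresponding conditions shows that $r\in R$. So if the stem were not in $R$, we could prune $p$ to a condition disjoint from $R$. Some extension of that condition decides the sentence, and its stem lies in $R$, a contradiction.

The same argument, with "captures $D$" in place of "decides the sentence", proves (b) for one set. For a sequence, apply this at step $i$ to $D_i$ and to each subtree whose stem is $i$ generations below the stem of $p$. The offspring of each vertex are altered only finitely often, so the intersection is a condition. It captures every $D_i$. □

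3.4. **Outer Measure at the Generic End.** We write $\nu^*$ for outer measure, and $\nu_\Gamma=\mu_\Gamma^k$.

**Proposition 3.6.** *Let $Z\subset\mathbb R^k$ be any set in the ground model, and let $0<c<1$. If $\nu_r^*(Z)>c$ for every $r\in p$, then $p$ forces $\nu_\Gamma^*(Z)\ge c$.*

*Proof.* Suppose not. After shrinking $p$, we have names $\emptyset=\dot B_0\subset\dot B_1\subset\cdots$ for finite unions of compact rational boxes such that $p$ forces

$$Z\subset\bigcup_i\dot B_i,\qquad\nu_\Gamma(\dot B_i)<c\ \text{ for all }i. \tag{3.4}$$

By Lemma 3.5 we may assume that, for each $i$, $p$ captures the set of conditions deciding $\dot B_i$.

For $r\in p$, let $i(r)$ be the largest $i$, not exceeding the depth of $r$, such that $p_r$ decides $\dot B_i$ to be a set of $\nu_r$-measure less than $c$. Call that set $E_r$. By (3.4) and the portmanteau theorem, $p$ forces $i(r)\to\infty$ along $\Gamma$. Hence it forces

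$$Z\subset\bigcup\{E_r: r\in p,\ r\text{ on }\Gamma\}. \tag{3.5}$$

By Lemma 3.2, prune $p$ to a condition $q$ in which $\nu_{r'}(E_r)<c$ whenever $r'$ is an offspring of $r$. For such pairs $i(r')\ge i(r)$, and so $E_{r'}\supset E_r$.

For $r\in q$ and $\eta<\omega_1$ define Borel sets $A_r^\eta$ as follows. Let $A_r^0=E_r$, take unions at limit ordinals, and put

$$A_r^{\eta+1}=\{z:\text{ the offspring $r'$ of $r$ in $q$ with $z\notin A_{r'}^\eta$ form a negligible set}\}.$$

By induction these sets increase with $\eta$. By induction and Lemma 3.3, they satisfy $\nu_r(A_r^\eta)\le c$.

Let $s$ be the stem of $q$. Each of the countably many monotone functions $\eta\mapsto\nu_s(A_r^\eta)$ is eventually constant. So for some $\eta$ the set

$$N=\bigcup_{r\in q}\big(A_r^{\eta+1}\setminus A_r^\eta\big)$$

is $\nu_s$-null. Since $\nu_s^*(Z)>c$, there is a point $z\in Z\setminus(A_s^\eta\cup N)$.

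Whenever $z\notin A_r^\eta$ we also have $z\notin A_r^{\eta+1}$, so a substantial set of offspring $r'$ of $r$ in $q$ satisfies $z\notin A_{r'}^\eta$. Starting at $s$ and keeping only these offspring, we obtain a condition below $q$ at every vertex of which $z\notin E_r$. This contradicts (3.5). □

3.5. **Iteration.** We need these outer measures to survive further forcing. Let $\lambda$ be coin-tossing measure on $2^{\mathbb N}$. Let $\mathcal F$ be the set of sequences $f$ of clopen sets with $\lambda(f(n))\le2^{-n}$, and write $fR_jz$ if $z\notin f(n)$ for all $n\ge j$. A point $z$ is *random* over a model $M$ if it avoids all null Borel sets coded in $M$. Equivalently, each $f\in\mathcal F\cap M$ satisfies $fR_jz$ for some $j$.

Elements $f_1,\dots,f_b$ of $\mathcal F$ *interpret* names $\dot f_1,\dots,\dot f_b$ for elements of $\mathcal F$ under $p$ if there are conditions $p\ge p_{(1)}\ge p_{(2)}\ge\cdots$ such that $p_{(i)}$ forces $\dot f_l(n)=f_l(n)$ for $n<i$ and $l\le b$.

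A forcing is *preserving* if it has the following property. Let $M$ be a countable elementary submodel of a sufficiently large $H(\chi)$ containing such $p,f_l,\dot f_l$, and let $z$ be random over $M$. Then some $M$-generic $q\le p$ forces that $z$ is random over $M[G]$, and that $f_lR_jz$ implies $\dot f_lR_jz$ for all $l,j$.

We use the following case of Shelah's preservation theorem, as proved by Goldstern and Kellner [9, Theorem 2.4]: *a countable support iteration of proper preserving forcings has a dense subset that is preserving.*

**Proposition 3.7.** *The forcing $\mathbb P$ is proper and preserving.*

*Proof.* Let $\dot K$ name a closed subset of $2^{\mathbb N}$. Call a Borel set $B$ *idle* for $(p,\dot K)$ if there are no $a>0$ and $q\le_0p$ such that $q$ forces $\lambda(\dot K\cap B)>a$. Null sets are idle. Finite unions of idle sets are idle by Lemma 3.5(a). So are countable unions, because they can be approximated in measure by finite ones. There is therefore an idle set of maximal measure. Denote its complement by $S(p,\dot K)$. A Borel set is idle exactly when it meets $S(p,\dot K)$ in a null set. We need two properties of these sets.

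(i) *For almost every $z\in S(p,\dot K)$, a substantial set of offspring $r\in p$ of the stem satisfies $z\in S(p_r,\dot K)$.*

Let $A_r$ be the complement of $S(p_r,\dot K)$, and define $L$ by (3.2). We must show that $L$ is idle. Suppose that $q\le_0p$ forces $\lambda(\dot K\cap L)>2\varepsilon$. By Lemma 3.3, some offspring $r\in q$ of the stem has $\lambda(L\setminus A_r)\le\varepsilon$. Then $q_r\le_0p_r$ forces $\lambda(\dot K\cap A_r)>\varepsilon$, although $A_r$ is idle for $(p_r,\dot K)$.

(ii) *Let $D$ be dense and open, and let $\dot N$ name a null set. Almost all of $S(p,\dot K)$ is covered by countably many sets $S(q,\dot K')$ such that $q\le_0p$ captures $D$ and forces $\dot K'\subset\dot K\setminus\dot N$.*

Let $B\subset S(p,\dot K)$ be Borel and of positive measure. Some $q\le_0p$ forces $\lambda(\dot K\cap B)>a>0$, and we may assume that $q$ captures $D$. Obtain $\dot K'$ by removing from $\dot K$ an open set of measure less than $a/2$ that contains $\dot N$. Then $B$ is not idle for $(q,\dot K')$, so it meets $S(q,\dot K')$ in positive measure. Assertion (ii) follows by exhaustion.

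Now take $M,z,p,f_l,\dot f_l$ as in the definition, with the sequence $(p_{(i)})$ in $M$. For pairs in $M$ we choose the sets $S$ in $M$. Let $j_l$ be least with $f_lR_{j_l}z$. Let $K$ be the complement of $\bigcup_l\bigcup_{n\ge j_l}f_l(n)$, and define $\dot K$ in the same way from the $\dot f_l$. Since $p_{(i)}$ forces $\lambda(K\setminus\dot K)\le b2^{1-i}$, the idle set $K\setminus S(p_{(i)},\dot K)$ has measure at most $b2^{1-i}$. As $z\in K$ is random over $M$, it lies in some $S(p_{(i)},\dot K)$. Replace $p$ by this $p_{(i)}$.

List the dense open sets in $M$ as $D_0,D_1,\dots$, and the names in $M$ for null Borel sets as $\dot N_0,\dot N_1,\dots$. We build $q\le_0p$ one generation at a time. Each vertex $r$ receives a pair in $M$ whose condition has stem $r$ and whose set $S$ contains $z$. The stem receives $(p,\dot K)$.

If $r$ is in generation $i$, apply (ii) inside $M$ to its pair, with $D_i$ and $\dot N_i$. Since $z$ is random over $M$, one of the resulting pairs $(p^r,\dot K^r)\in M$ has $z\in S(p^r,\dot K^r)$. Let the offspring of $r$ in $q$ be those offspring $r'\in p^r$ with $z\in S((p^r)_{r'},\dot K^r)$, and give each of them that pair. They form a substantial set, by (i) and randomness. Thus $q$ is a condition, and $q_r\subset p^r$ for all $r\in q$.

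Let $G$ be generic with $q\in G$. Then $p^r\in G$ for all $r\in q$ on $\Gamma$. By capturing, for each $i$ we have $p^r\in D_i$ for all $r$ far enough along $\Gamma$. So $q$ is $M$-generic.

We claim that $z$ belongs to $\dot K^r[G]$ for each $r\in q$ on $\Gamma$. Otherwise some clopen neighborhood $O$ of $z$ misses this set. The conditions deciding whether $O\cap\dot K^r=\emptyset$ form one of the $D_i$. Hence for some later $r'$ on $\Gamma$, the condition $p^{r'}$ forces $O\cap\dot K^{r'}=\emptyset$. Then $O\cap S(p^{r'},\dot K^{r'})$ is a null set in $M$ that contains $z$, which is impossible.

It follows that $z$ lies in $\dot K[G]$ and in none of the sets $\dot N_i[G]$, as required. The case $b=0$ gives properness. □

**Corollary 3.8.** *A countable support iteration of $\mathbb P$ does not change $\nu^*(Z)$, for any nonatomic distribution $\nu$ on $\mathbb R^k$ and any set $Z\subset\mathbb R^k$ in the ground model.*

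*Proof.* A set that is not $\lambda$-null contains a point random over any given countable model. By Proposition 3.7 and the preservation theorem, it remains non-null. By the isomorphism theorem, the same holds for every nonatomic Borel probability measure on a Polish space.

Let $H\supset Z$ be Borel with $\nu(H)=\nu^*(Z)>0$, and put $\nu'=\nu(\cdot\mid H)$. A countable product of sets of outer measure one has outer measure one [7, 254L]. So the ground model set $Z^{\mathbb N}$ is not $(\nu')^\infty$-null. If in the extension $Z$ were contained in a Borel set $B$ with $\nu(B)<\nu(H)$, then $Z^{\mathbb N}$ would be contained in the null set $B^{\mathbb N}$. □

## 4. Indistinguishability by Arbitrary Decision Rules

Regard a rule as a function $\phi$ on finite sequences, and write concatenation as juxtaposition. For $C\subset\mathbb R^{\mathbb N}$ and a finite sequence $t$, put $C_t=\{x:tx\in C\}$. The following lemma takes the place of the Borel–Cantelli argument.

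**Lemma 4.1.** *Let $\mu$ be a distribution, and let $\mathcal G$ be a set of finite sequences containing the empty sequence. Suppose that for each $t\in\mathcal G$,*

$$(\mu^n)^*\{u:tu\in\mathcal G\}=1\quad\text{for every }n, \tag{4.1}$$

$$(\mu^k)^*\{v:tv\in\mathcal G,\ \phi(tv)=0\}\ge1/2\quad\text{for some }k\ge1. \tag{4.2}$$

*Then every Borel set of positive $\mu^\infty$-measure contains a sequence on which $\phi_n=0$ infinitely often.*

*Proof.* It suffices to treat a compact set $K$ of positive measure. Put $g(t)=\mu^\infty(K_t)$, and suppose that $t\in\mathcal G$ and $g(t)>0$. By Lévy's zero–one law, for some $n$ the Borel set $\{u\in\mathbb R^n:g(tu)>1/2\}$ has positive measure. By (4.1) it contains a point $u$ with $tu\in\mathcal G$.

Take $k$ as in (4.2) for $tu$. The Borel set $\{v\in\mathbb R^k:g(tuv)>0\}$ has measure at least $g(tu)>1/2$. It therefore contains a point $v$ with $tuv\in\mathcal G$ and $\phi(tuv)=0$.

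Repeat this step indefinitely, starting from the empty sequence. On the resulting infinite sequence $\phi_n=0$ infinitely often. Each of its initial segments extends to a point of the closed set $K$, so it belongs to $K$. □

4.1. **Alternatives of Dimension Zero.** Let $V$ satisfy the continuum hypothesis, and let $W$ be its extension by the countable support iteration of $\mathbb P$ of length $\omega_2$. Write $V_\alpha$ for the intermediate models. By Lemma 3.1, Theorem 2 follows from the next proposition.

**Proposition 4.2.** *In $W$, let $\phi$ be a rule such that $\phi_n\to0$ almost surely under each $\mu_s$, $s\in\mathcal T$. Then there is an end $\Gamma$ such that $\{\liminf\phi_n=0\}$ has outer measure one for $\mu_\Gamma^\infty$.*

*Proof.* Taking a countable union, choose a Borel set $C$ on which $\phi_n\to0$ and which has $\mu_s^\infty(C)=1$ for every $s$.

We recall the standard properties of an iteration of proper forcings of size $\aleph_1$ over a model of the continuum hypothesis [1, 8]. It preserves cardinals and has the $\aleph_2$-chain condition. At each stage $\beta<\omega_2$, the reals are represented by $\aleph_1$ names. No new reals appear at stages of uncountable cofinality. Finally, $W$ is an extension of each $V_\beta$ by an iteration of the same kind.

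For each name for a finite sequence at stage $\beta$, fix a maximal antichain deciding the value of $\phi$ on it. All these antichains lie in a single stage $\beta'<\omega_2$. Choose $\alpha<\omega_2$ of cofinality $\omega_1$, closed under $\beta\mapsto\beta'$, such that $C$ is coded in $V_\alpha$. Put $Y=\mathbb R\cap V_\alpha$. Then the restriction of $\phi$ to finite sequences from $Y$ belongs to $V_\alpha$. For each such sequence $t$, so do the sets

$$Z_{t,k}=\{v\in Y^k:\phi(tv)=0\}. \tag{4.3}$$

Let $\Gamma$ be the generic end added to $V_\alpha$ at the next step. Call $t$ *$s$-good* if $\mu_s^\infty(C_t)=1$. Let $\mathcal G$ consist of the finite sequences from $Y$ that are $s$-good for every $s$ on $\Gamma$. It contains the empty sequence. We verify (4.1) and (4.2) for $\mu_\Gamma$.

Let $t\in\mathcal G$, and let $s$ lie on $\Gamma$. The set $B$ of $u\in\mathbb R^n$ for which $tu$ is not $s$-good is Borel and coded in $V_\alpha$. By Fubini's theorem it is $\mu_s^n$-null, and hence $\mu_r^n$-null for every descendant $r$ of $s$. Apply Proposition 3.6 in $V_\alpha$ to the set $Y^n\setminus B$, the condition $\mathcal T_s$, and all $c<1$. It shows that $Y^n\setminus B$ has outer measure one for $\mu_\Gamma^n$ in $V_{\alpha+1}$. By Corollary 3.8 this remains true in $W$. In particular $\mu_\Gamma^n(B)=0$. There are only countably many $s$, so

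$$tu\in\mathcal G\quad\text{for all $u\in Y^n$ outside a $\mu_\Gamma^n$-null set}, \tag{4.4}$$

and (4.1) follows.

For (4.2), fix a finite sequence $t$ from $Y$ and work in $V_\alpha$. Let $p$ be a condition with stem $s$, and suppose that $t$ is $s$-good. Every $x\in C_t$ has $(x_1,\dots,x_k)\in Z_{t,k}$ for all large $k$. Outer measure is continuous along increasing unions, so

$$(\mu_s^k)^*(Z_{t,k})\longrightarrow1. \tag{4.5}$$

Fix $k\ge1$ for which this outer measure exceeds $1/2$. Choose a Borel set $H\supset Z_{t,k}$ with $\mu_r^k(H)=(\mu_r^k)^*(Z_{t,k})$ for all of the countably many $r\in\mathcal T$. By Lemma 3.2, we can prune $p$ so that $\mu_r^k(H)>1/2$ at every vertex. By Proposition 3.6, the pruned condition forces

$$(\mu_\Gamma^k)^*(Z_{t,k})\ge1/2. \tag{4.6}$$

Thus the conditions that either force (4.6) for some $k$, or have a stem $s$ for which $t$ is not $s$-good, form a dense set. The generic filter meets it. If $t\in\mathcal G$, the second alternative is excluded, so (4.6) holds in $V_{\alpha+1}$. By Corollary 3.8 it holds in $W$, and (4.4) then gives (4.2). Lemma 4.1 completes the proof. □

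4.2. **Hypotheses about Densities.** It remains to prove part (b) of Theorem 3. We show that the $F_\sigma$ criterion of Dembo and Peres [5] extends to arbitrary rules under a cardinal inequality.

We use the Hurewicz-type theorem of Kechris, Louveau and Woodin [13, Theorem 21.22]. Let $\mathcal B$ be an analytic subset of a Polish space, disjoint from $\mathcal A$, and suppose that no $F_\sigma$ set contains $\mathcal B$ and misses $\mathcal A$. Then there is a Cantor set $\mathcal K\subset\mathcal A\cup\mathcal B$ in which $\mathcal K\cap\mathcal A$ is countable and dense. In particular, $\mathcal K\cap\mathcal B$ is homeomorphic to $\mathbb N^{\mathbb N}$.

**Proposition 4.3.** *Assume that $\operatorname{non}(\mathcal N)<\mathfrak d$, and let $\mathcal A,\mathcal B$ be as in Theorem 3(b). If some rule is consistent, then each of the two sets lies in an $F_\sigma$ set disjoint from the other, and some Borel rule is consistent.*

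*Proof.* The last assertion follows from the first, by applying Lemma 2.1 to a list of the closed pieces of both $F_\sigma$ sets.

Let $\mathcal D_m$ be the set of distributions having a density $f$ with $\int f^{1+1/m}\le m$. These sets are weakly closed and cover $\mathcal A\cup\mathcal B$. For every Borel set $H\subset\mathbb R^k$, the map $\mu\mapsto\mu^k(H)$ is continuous on $\mathcal D_m$. Indeed, along a weakly convergent sequence in $\mathcal D_m$, the product densities converge weakly in $L^{1+1/m}$ and the product measures are tight.

By symmetry, it suffices to show that each $\mathcal B\cap\mathcal D_m$ lies in an $F_\sigma$ subset of $\mathcal D_m$ that misses $\mathcal A$. Suppose not, take $\mathcal K\subset\mathcal D_m$ as above, and put $\mathcal Q=\mathcal K\cap\mathcal A$. Let $\phi$ be consistent. Choose a Borel set $C$ on which $\phi_n\to0$ and which has $\nu^\infty(C)=1$ for all $\nu\in\mathcal Q$.

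Let $Y$ be the union of the rational translates of a non-null set of size $\operatorname{non}(\mathcal N)$. It has outer measure one for every absolutely continuous distribution, and its powers have outer measure one for the product measures. Let $\mathcal G$ be the set of finite sequences $t$ from $Y$ with $\nu^\infty(C_t)=1$ for all $\nu\in\mathcal Q$. Since the densities are positive, Fubini's theorem shows that for $t\in\mathcal G$ we have $tu\in\mathcal G$ for all $u\in Y^n$ outside a Lebesgue null set. Hence (4.1) holds for every $\mu\in\mathcal K$.

Define $Z_{t,k}$ by (4.3), and for $t\in\mathcal G$ put

$$\mathcal K_t=\{\mu\in\mathcal K:(\mu^k)^*(Z_{t,k})\le1/2\text{ for all }k\ge1\}.$$

A measurable envelope of $Z_{t,k}$ for Lebesgue measure is an envelope for all these $\mu^k$, so $\mathcal K_t$ is compact. For $\nu\in\mathcal Q$, the argument for (4.5), applied to $C_t\cap Y^{\mathbb N}$, gives $(\nu^k)^*(Z_{t,k})\to1$. Thus $\mathcal K_t\subset\mathcal K\cap\mathcal B$.

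Since $|\mathcal G|<\mathfrak d$, some $\mu\in\mathcal K\cap\mathcal B$ lies in no $\mathcal K_t$. This $\mu$ satisfies (4.2). By Lemma 4.1, $\phi_n$ does not tend to 1 almost surely under $\mu$, a contradiction. □

**Corollary 4.4.** *Both assertions of Theorem 3 hold in the model $V[w]$ of Proposition 2.5.*

*Proof.* Part (a) follows from Propositions 2.4 and 2.5, and part (b) from Propositions 2.5 and 4.3. The statement about normal means follows because the irrationals are not an $F_\sigma$ set. □

**Note:** New measures that are singular to all ground model measures also appear in Goto's study of universally null sets [10], in connection with different questions.

## References

[1] T. Bartoszyński and H. Judah (1995) *Set Theory: On the Structure of the Real Line.* A K Peters.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff (2019) Learnability can be undecidable. *Nat. Mach. Intell.* **1** 44–48.

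[3] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026) Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[4] T. M. Cover (1973) On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[5] A. Dembo and Y. Peres (1994) A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[6] C. Freiling (1986) Axioms of symmetry: throwing darts at the real number line. *J. Symbolic Logic* **51** 190–200.

[7] D. H. Fremlin (2001) *Measure Theory,* Vol. 2. Torres Fremlin.

[8] M. Goldstern (1993) Tools for your forcing construction. *Israel Math. Conf. Proc.* **6** 305–360.

[9] M. Goldstern and J. Kellner (2006) New reals: can live with them, can live without them. *Math. Log. Q.* **52** 115–124. arXiv:math/0505471.

[10] T. Goto (2026) Forcing and cardinal invariants of universally null sets. arXiv:2607.12936.

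[11] O. Guzmán, F. S. Nieto-de la Rosa and U. A. Ramos-García (2026) Properties of Laver forcing associated with a co-ideal expressed via the Katětov order. arXiv:2601.09061.

[12] H. Judah and S. Shelah (1990) The Kunen–Miller chart. *J. Symbolic Logic* **55** 909–927.

[13] A. S. Kechris (1995) *Classical Descriptive Set Theory.* Springer.

[14] J. Kellner and S. Shelah (2005) Preserving preservation. *J. Symbolic Logic* **70** 914–945.

[15] S. P. Lalley and A. Nobel (2003) Indistinguishability of absolutely continuous and singular distributions. *Statist. Probab. Lett.* **62** 145–154.

[16] C. McDiarmid (1989) On the method of bounded differences. In *Surveys in Combinatorics,* 148–188. Cambridge U. Press.

[17] V. G. Pestov (2023) On a result of K. P. Hart about non-existence of measurable solutions to the discrete expectation maximization problem. *Comment. Math. Univ. Carolin.* **64** 353–358.
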